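# A NUMERICAL RADIUS CRITERION FOR BLOCK TWO-STAGE METHODS FOR HERMITIAN POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block two-stage methods are studied for a Hermitian positive definite matrix $A=M-N$, with $M$ block diagonal and Hermitian positive definite. They are known to converge when $N$ is positive semidefinite, the inner splittings are $P$-regular, and the numbers of inner iterations are bounded. We replace $P$-regularity by a necessary and sufficient condition. For fixed $M$ and fixed inner splittings, the method converges for every complex Hermitian positive definite $A$ with $N$ positive semidefinite, and for all sequences of numbers of inner iterations, if and only if each inner iteration matrix has spectral radius less than one and numerical radius at most one, in the inner product of its block of $M$. Given bounds less than one on these numerical radii, we also find the exact worst-case convergence factor, with no sign condition on $N$. A second criterion characterizes the inner splittings that are safe under all Hermitian $P$-regular outer splittings. The bound on the convergence factor is extended to two-stage multisplitting methods with scalar weights.

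**Key words.** linear systems, two-stage methods, block methods, multisplitting methods, Hermitian positive definite matrix, numerical radius, non-stationary iterations.

**AMS subject classifications.** 65F10, 15A60.

## 1. Introduction

Consider the linear system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ is Hermitian positive definite. Let $A=M-N$ be an *outer* splitting in which

$$M=\operatorname{diag}(M_1,\ldots,M_r) \tag{1.2}$$

is Hermitian positive definite, and partition all vectors conformally. One step of the associated Block-Jacobi type iteration consists of $r$ independent systems with matrices $M_j$. In a two-stage method, processor $j$ treats its system iteratively, using an *inner* splitting

$$M_j=F_j-G_j,\qquad H_j=F_j^{-1}G_j,\qquad 1\le j\le r. \tag{1.3}$$

**Algorithm 1 (Block two-stage).** Choose $x^{(0)}$ and positive integers $q(l,j)$. For $l=0,1,2,\ldots$ and $j=1,\ldots,r$, put $y_j^{(0)}=x_j^{(l)}$, solve

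$$F_jy_j^{(k)}=G_jy_j^{(k-1)}+(Nx^{(l)}+b)_j,\qquad k=1,\ldots,q(l,j),$$

and set $x_j^{(l+1)}=y_j^{(q(l,j))}$.

We call the method *stationary* if $q(l,j)$ does not depend on $l$. A related scheme [6], based on the multisplittings of O'Leary and White [21], gives each processor its own pair of splittings $A=P_j-Q_j$, $P_j=B_j-C_j$. We consider it with scalar weights $\alpha_j>0$, $\sum_j\alpha_j=1$.

**Algorithm 2 (Two-stage multisplitting).** Choose $x^{(0)}$ and positive integers $q(l,j)$. For $l=0,1,2,\ldots$ and $j=1,\ldots,r$, put $y_j^{(0)}=x^{(l)}$ and solve

$$B_jy_j^{(k)}=C_jy_j^{(k-1)}+Q_jx^{(l)}+b,\qquad k=1,\ldots,q(l,j).$$

Then set $x^{(l+1)}=\sum_j\alpha_jy_j^{(q(l,j))}$.

Two-stage methods converge for convergent splittings if enough inner iterations are taken; see Nichols [20] and Frommer and Szyld [12]. Convergence for any number of inner iterations requires more structure. Monotone matrices and $H$-matrices were treated in [6], [12], [15], and Hermitian positive definite matrices by Migallón and Penadés [19]. Castel, Migallón and Penadés [9, Theorem 3.5] proved that Algorithm 1 converges if $N$ is positive semidefinite, the splittings (1.3) are $P$-regular, and the numbers $q(l,j)$ are bounded. Their Theorem 3.7 is the analogue for Algorithm 2. Further sufficient conditions for positive definite systems are due to Liu, Wu and Lin [17], Cao [8], and Bai and Wang [3].

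To our knowledge, the earlier results for general positive definite matrices that allow any number of inner iterations all use inner splittings that are $P$-regular. This means that every inner step contracts the energy norm of its block. We show that such a contraction is not needed, and we determine what is. Let $w_{M_j}$ be the numerical radius in the inner product defined by $M_j$. Our main result, Theorem 3.2, says that

$$\rho(H_j)<1\quad\text{and}\quad w_{M_j}(H_j)\le1,\qquad 1\le j\le r, \tag{1.4}$$

is necessary and sufficient for Algorithm 1 to converge for all complex Hermitian positive definite $A$ with $M-A$ positive semidefinite, and all sequences $q(l,j)$, bounded or not. Under (1.4) an inner step may double the energy norm of the error.

The numerical radius has long been used to study powers of a single iteration matrix; see Eiermann [11], Axelsson, Lu and Polman [2], and, recently, Xie, Chen and Qiu [22]. The difficulty here is that a non-stationary method multiplies different, noncommuting matrices, and the numerical radius is not submultiplicative. Our tool is Ando's characterization [1] of the numerical radius by a matrix inequality. We show that the matrices it provides for the individual blocks combine into one such inequality, satisfied by all the outer iteration matrices at once.

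Preliminaries are collected in §2. In §3 we prove the main theorem and a bound on the convergence factor that allows $N$ to be indefinite. There we also characterize the inner splittings that are safe under all Hermitian $P$-regular outer splittings, and treat Algorithm 2. In §4 we show that the bound for Algorithm 1 is attained and is monotone in the numbers of inner iterations. Examples are given in §5.

## 2. Notation and preliminaries

For Hermitian matrices, $X\succ Y$ ($X\succeq Y$) means that $X-Y$ is positive definite (semidefinite). If $W\succeq O$, we write $\|u\|_W=(u^HWu)^{1/2}$. If $W\succ O$, the induced matrix norm is also denoted by $\|\cdot\|_W$, and

$$w_W(X)=\max\{|u^HWXu|:\ \|u\|_W=1\}$$

is the numerical radius of $X$ with respect to $W$. One has

$$\rho(X)\le w_W(X)\le\|X\|_W\le2w_W(X);$$

see [13, Chapter 1]. If $WX$ is Hermitian, the eigenvalues of $X$ are real, and $\lambda_{\min}(X)$ and $\lambda_{\max}(X)$ are the extreme values of $u^HWXu/u^HWu$.

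In a splitting $W=F-G$ the matrix $F$ is always nonsingular. A splitting of $W\succ O$ is *$P$-regular* if $F^H+G=F^H+F-W\succ O$. For $X=F^{-1}G$, the identity

$$W-X^HWX=(F^{-1}W)^H(F^H+F-W)(F^{-1}W)$$

shows that this is equivalent to $\|X\|_W<1$.

For Hermitian $X$ and $Z$, let $\mathcal D(X,Z)$ be the set of matrices $B$ such that

$$2|v^HBu|\le u^H(X+Z)u+v^H(X-Z)v\quad\text{for all }u,v. \tag{2.1}$$

Equivalently, $\begin{bmatrix}X-Z&B\\B^H&X+Z\end{bmatrix}\succeq O$. If this set is nonempty, then $-X\preceq Z\preceq X$.

**Lemma 2.1.**

*(a) If $B_i\in\mathcal D(X_i,Z_i)$ and $\alpha_i\ge0$, then $\sum\alpha_iB_i\in\mathcal D(\sum\alpha_iX_i,\sum\alpha_iZ_i)$ and $\operatorname{diag}(B_i)\in\mathcal D(\operatorname{diag}(X_i),\operatorname{diag}(Z_i))$.*

*(b) If $B\in\mathcal D(X,Z)$, then $S^HBS\in\mathcal D(S^HXS,S^HZS)$ for every $S$.*

*(c) If $B$ is Hermitian and $-X\preceq B\preceq X$, then $B\in\mathcal D(X,O)$.*

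*(d) If $-W\preceq Z\preceq W$ and $0\le\delta\le\delta'$, then $\mathcal D(\delta W,\delta Z)\subseteq\mathcal D(\delta'W,\delta'Z)$.*

*Proof.* Parts (a), (b) and (d) are immediate from (2.1). For (c),

$$4\operatorname{Re}v^HBu=(u+v)^HB(u+v)-(u-v)^HB(u-v)\le2\|u\|_X^2+2\|v\|_X^2,$$

and $v$ may be multiplied by any scalar of modulus one. □

**Theorem 2.2 (Ando).** *Let $W\succ O$ and $\delta\ge0$. Then $w_W(X)\le\delta$ if and only if $WX\in\mathcal D(\delta W,\delta Z)$ for some Hermitian $Z$ with $-W\preceq Z\preceq W$.*

*Proof.* For $W=I$ see Ando [1] and Mathias [18]; the block matrix form is stated in [16, Theorem 1.2]. The general case follows by applying this to $W^{1/2}XW^{-1/2}$. □

If $\|X\|_W\le\delta$, the Cauchy–Schwarz inequality shows that $Z=O$ can be used.

Theorem 2.2 is known to yield Berger's power inequality $w_W(X^q)\le w_W(X)^q$; see [5], [16]. We need a version for different factors that share the same $Z$.

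**Lemma 2.3.** *Let $W\succ O$ and $-W\preceq Z\preceq W$. Suppose that $\delta_k\ge0$ and $WX_k\in\mathcal D(\delta_kW,\delta_kZ)$ for $1\le k\le m$. Put $X=X_m\cdots X_1$ and $\delta=\delta_1\cdots\delta_m$. Then*

$$WX\in\mathcal D(\delta W,\delta Z),\qquad w_W(X)\le\delta,\qquad\|X\|_W\le2\delta.$$

*If $Z=O$, then $\|X\|_W\le\delta$.*

*Proof.* If some $\delta_k=0$, then $X_k=O$ and there is nothing to prove. Otherwise, for the first assertion it suffices to consider $m=2$. Inequality (2.1) for $WX_1$, with $v=X_1u/\delta_1$, reads

$$2\delta_1^{-1}\|X_1u\|_W^2\le\delta_1\|u\|_{W+Z}^2+\delta_1^{-1}\|X_1u\|_{W-Z}^2.$$

Hence $\|X_1u\|_{W+Z}\le\delta_1\|u\|_{W+Z}$. Now apply (2.1) for $WX_2$ to the vectors $\delta_1^{-1/2}X_1u$ and $\delta_1^{1/2}v$:

$$2|v^HWX_2X_1u|\le\delta_2\left(\delta_1^{-1}\|X_1u\|_{W+Z}^2+\delta_1\|v\|_{W-Z}^2\right)\le\delta_1\delta_2\left(\|u\|_{W+Z}^2+\|v\|_{W-Z}^2\right).$$

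This proves the first assertion. Taking $v=u$ in it bounds the numerical radius. Taking $\|u\|_W=\|v\|_W=1$ and using $W\pm Z\preceq2W$, or $Z=O$, bounds the norm. □

The last lemma is due to DePrima and Richard [10]; see also Johnson [14]. We include a short proof.

**Lemma 2.4.** *Let $W\succ O$. If $\operatorname{Re}u^HWX^qu\ge0$ for all $u$ and all $q\ge1$, then $WX$ is Hermitian positive semidefinite.*

*Proof.* By a change of basis we may assume that $W=I$ and that $X$ is upper triangular. Each diagonal entry $\lambda_i$ satisfies $\operatorname{Re}\lambda_i^q\ge0$ for all $q$, so it is real and nonnegative. Suppose that $X$ is not diagonal, and choose $x_{ik}\ne0$, $i<k$, with $k-i$ minimal. Then

$$(X^q)_{ik}=x_{ik}\sum_{m=0}^{q-1}\lambda_i^m\lambda_k^{q-1-m}.$$

Since $X^q+(X^q)^H\succeq O$, this entry has modulus at most $2(\lambda_i\lambda_k)^{q/2}$. The case $q=1$ gives $\lambda_i\lambda_k>0$. The arithmetic-geometric mean inequality then gives $q|x_{ik}|\le2(\lambda_i\lambda_k)^{1/2}$ for every $q$, a contradiction. □

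## 3. Convergence

Let $\epsilon^{(l)}=x^{(l)}-A^{-1}b$. Since $F_j^{-1}=(I-H_j)M_j^{-1}$, the errors of Algorithm 1 satisfy $\epsilon^{(l+1)}=T^{(l)}\epsilon^{(l)}$, where

$$T^{(l)}=I-(I-H^{(l)})M^{-1}A,\qquad H^{(l)}=\operatorname{diag}\left(H_1^{q(l,1)},\ldots,H_r^{q(l,r)}\right); \tag{3.1}$$

cf. [9]. We say that the algorithm converges if $\epsilon^{(l)}\to0$ for every $x^{(0)}$. Put

$$S=M^{-1}A,\qquad K=A-AM^{-1}A.$$

The matrix $K$ is Hermitian, and $K\succeq O$ if $N\succeq O$. From $S^HM=A$ we obtain

$$A=K+S^HMS,\qquad AT^{(l)}=K+S^H(MH^{(l)})S. \tag{3.2}$$

We begin with a necessary condition.

**Lemma 3.1.** *Let $M\succ O$, $\beta>0$ and $X\in\mathbb C^{n\times n}$. Suppose that $\rho(I-(I-X)M^{-1}A)\le1$ for every Hermitian $A$ with $O\prec A\prec\beta M$. Then*

$$|1-\beta+\beta\,y^HMXy|\le1\quad\text{whenever }\|y\|_M=1.$$

*Proof.* The matrix $A_0=\beta Myy^HM$ satisfies $O\preceq A_0\preceq\beta M$. It is the limit, as $t\downarrow0$, of the admissible matrices $(1-t)A_0+t\beta M/2$. By continuity, $I-\beta(I-X)yy^HM$ has spectral radius at most one. The row vector $y^HM$ is a left eigenvector of this matrix, with eigenvalue $1-\beta+\beta y^HMXy$. □

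**Theorem 3.2.** *Let $M=\operatorname{diag}(M_1,\ldots,M_r)\succ O$, and let the inner splittings (1.3) be given. The following statements are equivalent.*

*(i) $\rho(H_j)<1$ and $w_{M_j}(H_j)\le1$ for $1\le j\le r$.*

*(ii) For every Hermitian $A\in\mathbb C^{n\times n}$ with $A\succ O$ and $N=M-A\succeq O$, there are constants $c$ and $\tau<1$ such that Algorithm 1 satisfies*

$$\|\epsilon^{(l)}\|_A\le c\,\tau^l\|\epsilon^{(0)}\|_A,\qquad l\ge0,$$

*for every $x^{(0)}$ and all sequences $q(l,j)\ge1$, bounded or not.*

*(iii) For every such $A$, Algorithm 1 with $q(l,j)\equiv1$ converges.*

*Proof.* Clearly (ii) implies (iii). Assume (iii) and put $H=\operatorname{diag}(H_1,\ldots,H_r)$. For $A=M$ the iteration matrix is $H$, so $\rho(H)<1$. Lemma 3.1, with $\beta=1$, $X=H$ and $y$ supported in block $j$, gives $w_{M_j}(H_j)\le1$. Thus (i) holds.

Now assume (i) and fix $A$ as in (ii). By Theorem 2.2, $M_jH_j\in\mathcal D(M_j,Z_j)$ for some $Z_j$. By Lemma 2.3, $M_jH_j^q$ belongs to the same set for every $q\ge1$. Therefore, with $Z=\operatorname{diag}(Z_1,\ldots,Z_r)$,

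$$MH^{(l)}\in\mathcal D(M,Z)\quad\text{for all }l. \tag{3.3}$$

Define

$$V=K+S^H(M+Z)S=A+S^HZS.$$

Since $K\succeq O$ and $O\preceq M+Z\preceq2M$, we have $O\preceq V\preceq2A$. Also, $K+S^H(M-Z)S=2A-V$.

Let $u=\epsilon^{(l)}$ and $v=\epsilon^{(l+1)}=T^{(l)}u$. By (3.2) and (3.3),

$$\begin{aligned}
2\|v\|_A^2&=2\operatorname{Re}v^HKu+2\operatorname{Re}\,(Sv)^HMH^{(l)}(Su)\\
&\le\|u\|_K^2+\|v\|_K^2-\|v-u\|_K^2+\|Su\|_{M+Z}^2+\|Sv\|_{M-Z}^2\\
&=\|u\|_V^2+2\|v\|_A^2-\|v\|_V^2-\|v-u\|_K^2.
\end{aligned}$$

With $d^{(l)}=\epsilon^{(l+1)}-\epsilon^{(l)}$, this says that

$$\|\epsilon^{(l+1)}\|_V^2+\|d^{(l)}\|_K^2\le\|\epsilon^{(l)}\|_V^2.$$

Summing over $l$, we get

$$\sum_{l=0}^\infty\|d^{(l)}\|_K^2\le2\|\epsilon^{(0)}\|_A^2. \tag{3.4}$$

Both $V$ and $K$ may be singular, so (3.4) does not yet give convergence. Put $s^{(l)}=S\epsilon^{(l)}$. By (3.1), $d^{(l)}=(H^{(l)}-I)s^{(l)}$. Since $I-S=A^{-1}K$, it follows that

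$$s^{(l+1)}=s^{(l)}+Sd^{(l)}=H^{(l)}s^{(l)}+f^{(l)},\qquad f^{(l)}=-A^{-1}Kd^{(l)}. \tag{3.5}$$

Here $\|f^{(l)}\|_M\le c_1\|d^{(l)}\|_K$, with $c_1=\|M^{1/2}A^{-1}K^{1/2}\|_2$.

Choose $\gamma\in(0,1)$ and $c_0$ such that $\|H_j^m\|_{M_j}\le c_0\gamma^m$ for all $j$ and all $m\ge0$. This is possible because $\rho(H_j)<1$. In a product of $k$ of the matrices $H^{(l)}$, block $j$ is a power $H_j^m$ with $m\ge k$. Such a product therefore has $M$-norm at most $c_0\gamma^k$, and (3.5) gives

$$\|s^{(l)}\|_M\le c_0\gamma^l\|s^{(0)}\|_M+c_0\sum_{k=0}^{l-1}\gamma^{l-1-k}\|f^{(k)}\|_M.$$

By Young's convolution inequality and (3.4),

$$\sum_{l=0}^\infty\|s^{(l)}\|_M^2\le\frac{c_0^2}{(1-\gamma)^2}\left(\|s^{(0)}\|_M^2+2c_1^2\|\epsilon^{(0)}\|_A^2\right).$$

As $S$ is nonsingular, there is a constant $C>1$, independent of $x^{(0)}$ and of the numbers $q(l,j)$, such that $\sum_l\|\epsilon^{(l)}\|_A^2\le C\|\epsilon^{(0)}\|_A^2$.

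The same estimate applies to the iteration started at step $k$. Hence the tails $a_k=\sum_{l\ge k}\|\epsilon^{(l)}\|_A^2$ satisfy $a_k\le C(a_k-a_{k+1})$, that is, $a_{k+1}\le(1-1/C)a_k$. Consequently

$$\|\epsilon^{(l)}\|_A^2\le a_l\le C(1-1/C)^l\|\epsilon^{(0)}\|_A^2,$$

which is (ii). □

A $P$-regular inner splitting has $\|H_j\|_{M_j}<1$, so it satisfies (i). Theorem 3.2 therefore contains [9, Theorem 3.5], without the boundedness assumption. The examples of §5 show that (i) is strictly weaker than $P$-regularity. Each processor can check (i) on its own block, without knowing $N$.

**Remark 3.3.** The implication from (i) to (ii) applies in particular to real matrices. The converse uses complex Hermitian $A$. If $M$ and the $F_j$ are real and (i) fails, a real counterexample is obtained by using every block twice. Write the complex counterexample as $A'+iA''$, with $A'$ and $A''$ real, and take the matrix $\begin{bmatrix}A'&-A''\\A''&A'\end{bmatrix}$ with outer matrix $\operatorname{diag}(M,M)$. The new iteration matrix is the real form of the old one and has the same spectral radius.

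For stationary methods, the criterion extends to other classes of outer splittings by scaling.

**Corollary 3.4.** *Let $M$ and the inner splittings be as in Theorem 3.2. Fix $\beta>0$ and $q(l,j)\equiv q_j$, and put $X_j=(1-\beta)I+\beta H_j^{q_j}$. Algorithm 1 converges for every complex Hermitian $A$ with $O\prec A\preceq\beta M$ if and only if $\rho(X_j)<1$ and $w_{M_j}(X_j)\le1$ for all $j$.*

*Proof.* With $X=\operatorname{diag}(X_1,\ldots,X_r)$, the iteration matrix is $I-(I-X)(\beta M)^{-1}A$. Necessity follows from the choice $A=\beta M$ and Lemma 3.1. For sufficiency, apply Theorem 3.2 to the outer matrix $\beta M$ and the inner splittings with first terms $\beta M_j(I-X_j)^{-1}$, whose iteration matrices are the $X_j$. □

We next bound the convergence factor of the non-stationary method. No sign condition on $N$ is imposed, and Hermitian and non-Hermitian inner splittings may be mixed.

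**Theorem 3.5.** *Let $A\succ O$ and $M=\operatorname{diag}(M_1,\ldots,M_r)\succ O$. Suppose that for each $j$ there are real numbers $\delta_j^-\le\delta_j^+$ satisfying one of the following conditions.*

*(a) $w_{M_j}(H_j)\le\eta_j\le1$, $q(l,j)\ge q_j\ge1$ for all $l$, and $\delta_j^\pm=\pm\eta_j^{q_j}$.*

*(b) $F_j$ is Hermitian, and the eigenvalues of $H_j^{q(l,j)}$ lie in $[\delta_j^-,\delta_j^+]$ for all $l$.*

*Put $\Delta_\pm=\operatorname{diag}(\delta_1^\pm I,\ldots,\delta_r^\pm I)$ and*

$$\theta=\max\left\{1-\lambda_{\min}\big((I-\Delta_+)M^{-1}A\big),\ \lambda_{\max}\big((I-\Delta_-)M^{-1}A\big)-1\right\}. \tag{3.6}$$

*Then, for all $l\ge1$,*

$$w_A\big(T^{(l-1)}\cdots T^{(0)}\big)\le\theta^l,\qquad\|\epsilon^{(l)}\|_A\le2\theta^l\|\epsilon^{(0)}\|_A. \tag{3.7}$$

*The factor 2 may be omitted if $\|H_j\|_{M_j}\le\eta_j$ for every block of type (a). Moreover, $\theta<1$ if and only if*

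$$\delta_j^+<1\ \text{ for all }j\quad\text{and}\quad A\prec2(I-\Delta_-)^{-1}M. \tag{3.8}$$

*Proof.* Put $T_\pm=I-(I-\Delta_\pm)S$ and

$$C=\tfrac12M(\Delta_++\Delta_-),\qquad R=\tfrac12M(\Delta_+-\Delta_-)\succeq O.$$

The matrices $C$ and $R$ are Hermitian. As in (3.2), $AT_\pm=K+S^H(C\pm R)S$, so $AT_-\preceq AT_+$ and both are Hermitian. It follows that

$$\theta=\max\{\lambda_{\max}(T_+),-\lambda_{\min}(T_-)\}=\max\{\rho(T_+),\rho(T_-)\}. \tag{3.9}$$

The inequalities $AT_+\preceq\theta A$ and $AT_-\succeq-\theta A$ can be written as

$$-(\theta A-S^HRS)\preceq K+S^HCS\preceq\theta A-S^HRS.$$

By Lemma 2.1(c),

$$K+S^HCS\in\mathcal D(\theta A-S^HRS,\,O). \tag{3.10}$$

Consider now a block of type (a). Theorem 2.2 gives $Z_j$ with $M_jH_j\in\mathcal D(\eta_jM_j,\eta_jZ_j)$. By Lemmas 2.3 and 2.1(d),

$$M_jH_j^q\in\mathcal D(\delta_j^+M_j,Y_j)\quad\text{for all }q\ge q_j,\qquad Y_j=\delta_j^+Z_j.$$

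For a block of type (b), the matrix $M_jH_j=M_j-M_jF_j^{-1}M_j$ is Hermitian. Hence so is $M_jH_j^{q(l,j)}$, and it lies between $\delta_j^-M_j$ and $\delta_j^+M_j$. For this block we apply Lemma 2.1(c) after subtracting the midpoint, and put $Y_j=O$.

With $Y=\operatorname{diag}(Y_1,\ldots,Y_r)$, the two cases together give $MH^{(l)}-C\in\mathcal D(R,Y)$. Therefore

$$S^H(MH^{(l)}-C)S\in\mathcal D(S^HRS,S^HYS).$$

Adding (3.10) and using (3.2), we obtain

$$AT^{(l)}\in\mathcal D(\theta A,S^HYS)\quad\text{for all }l, \tag{3.11}$$

where $Y$ does not depend on $l$.

If $\theta=0$, then (3.11) forces $T^{(l)}=O$. Otherwise, Lemma 2.3 with $W=A$ and $Z=\theta^{-1}S^HYS$ gives (3.7). Under the additional norm hypothesis we may take $Y=O$, which removes the factor 2.

Finally, the first term in (3.6) is less than one exactly when $(I-\Delta_+)M^{-1}\succ O$, that is, when all $\delta_j^+<1$. In that case $(I-\Delta_-)M^{-1}\succ O$ too, and the second term is less than one exactly when $A\prec2(I-\Delta_-)^{-1}M$. □

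The outer splitting is $P$-regular when $A\prec2M$. This class is larger than the one in Theorem 3.2, and it contains every convergent classical Block-Jacobi splitting. We now determine which inner splittings are safe on all of it. The new point is necessity; for sufficient conditions with symmetric inner splittings see [8], [17].

**Theorem 3.6.** *Let $M$ and the inner splittings be as in Theorem 3.2. The following statements are equivalent.*

*(i) For every $j$, $F_j$ is Hermitian and $G_j\succeq O$.*

*(ii) Algorithm 1 converges for every complex Hermitian $A$ with $O\prec A\prec2M$ and all sequences $q(l,j)$.*

*(iii) Algorithm 1 converges for every such $A$ and every constant choice $q(l,j)\equiv q$.*

*Proof.* Under (i), $F_j=M_j+G_j\succ G_j\succeq O$, so the eigenvalues of $H_j$ lie in $[0,1)$. Theorem 3.5(b), with $\delta_j^-=0$ and $\delta_j^+=\rho(H_j)$, gives (ii). Clearly (ii) implies (iii).

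Assume (iii), and let $H=\operatorname{diag}(H_1,\ldots,H_r)$. Lemma 3.1, with $\beta=2$ and $X=H^q$, gives $|2y^HMH^qy-1|\le1$ whenever $\|y\|_M=1$. Hence $\operatorname{Re}y^HMH^qy\ge0$ for all $y$ and $q$. By Lemma 2.4, each $M_jH_j=M_j-M_jF_j^{-1}M_j$ is Hermitian positive semidefinite. In particular, $F_j$ is Hermitian.

The choice $A=M$ gives $\rho(H_j)<1$, so the eigenvalues of $H_j$ lie in $[0,1)$. Those of $M_j^{-1}F_j=(I-H_j)^{-1}$ are then at least one, which means $G_j=F_j-M_j\succeq O$. □

**Remark 3.7.** The obstruction already occurs for the classical Block-Jacobi splitting with two blocks. Let $M_0\succ O$ have a splitting that violates (i), for instance the Gauss–Seidel splitting of any nondiagonal $M_0$. By Theorem 3.6, the method fails to converge for some $q$ and some Hermitian $A_0$ with $O\prec A_0\prec2M_0$. The matrix

$$A=\begin{bmatrix}M_0&A_0-M_0\\A_0-M_0&M_0\end{bmatrix}$$

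is unitarily similar to $\operatorname{diag}(A_0,2M_0-A_0)$. It is positive definite, and the exact Block-Jacobi method converges for it. On errors with two equal block components, however, the two-stage method reduces to the nonconvergent method for $A_0$. For one Gauss–Seidel sweep per block, the possibility of divergence and its repair by diagonal compensation are discussed by Baker, Falgout, Kolev and Yang [4].

Theorems 3.2 and 3.6 settle the non-stationary problem for the classes $A\preceq M$ and $A\prec2M$. For the classes $A\preceq\beta M$ with other values of $\beta<2$, we have an exact criterion only in the stationary case of Corollary 3.4.

We close the section with Algorithm 2.

**Theorem 3.8.** *Let $A\succ O$. In Algorithm 2, suppose that $P_j\succ O$, $w_{P_j}(B_j^{-1}C_j)\le\eta_j\le1$, and $q(l,j)\ge q_j\ge1$ for all $l$ and $j$. Put $\delta_j=\eta_j^{q_j}$ and*

$$\theta_j=\max\left\{1-(1-\delta_j)\lambda_{\min}(P_j^{-1}A),\ (1+\delta_j)\lambda_{\max}(P_j^{-1}A)-1\right\}.$$

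*Then*

$$\|\epsilon^{(l)}\|_A\le2\Big(\sum_j\alpha_j\theta_j\Big)^l\|\epsilon^{(0)}\|_A,\qquad l\ge1.$$

*In particular, if all $Q_j\succeq O$ and $\eta_j<1$ for at least one $j$, the algorithm converges for all sequences $q(l,j)$.*

*Proof.* The iteration matrices are $T^{(l)}=\sum_j\alpha_jT_j^{(l)}$, where

$$T_j^{(l)}=I-\big(I-(B_j^{-1}C_j)^{q(l,j)}\big)P_j^{-1}A.$$

By (3.11), applied with the single block $P_j$, we have $AT_j^{(l)}\in\mathcal D(\theta_jA,\widehat Y_j)$ for some $\widehat Y_j$ independent of $l$. Lemma 2.1(a) gives

$$AT^{(l)}\in\mathcal D\Big(\sum_j\alpha_j\theta_jA,\ \sum_j\alpha_j\widehat Y_j\Big).$$

The bound now follows from Lemma 2.3, as in the proof of Theorem 3.5. If $Q_j\succeq O$, the eigenvalues of $P_j^{-1}A$ lie in $(0,1]$. Then $\theta_j\le1$, with strict inequality if $\eta_j<1$. □

This contains [9, Theorem 3.7]. Example 5.1 shows that strict inequality for one index cannot be dropped.

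## 4. Worst-case factors and monotonicity

Fix $A\succ O$ and a block diagonal $M\succ O$. Given $\eta_j\in[0,1)$ and integers $q_j\ge1$, put

$$\Delta=\operatorname{diag}(\eta_1^{q_1}I,\ldots,\eta_r^{q_r}I),$$

and let $\theta(\Delta)$ be the number (3.6) with $\Delta_\pm=\pm\Delta$. Theorem 3.5 is sharp for each individual pair $A$, $M$.

**Theorem 4.1.** *Among all complex inner splittings with $w_{M_j}(H_j)\le\eta_j$ and all sequences $q(l,j)\ge q_j$, the largest value of*

$$\limsup_{l\to\infty}\|T^{(l-1)}\cdots T^{(0)}\|_A^{1/l}$$

*is $\theta(\Delta)$. It is attained by a stationary method with $P$-regular inner splittings. All the methods in this class converge if and only if*

$$A\prec2(I+\Delta)^{-1}M. \tag{4.1}$$

*Proof.* The upper bound is (3.7). For $|h_j|=\eta_j$, the splitting with $F_j=M_j/(1-h_j)$ has $H_j=h_jI$ and is $P$-regular. Take $q(l,j)\equiv q_j$. The choice $h_j=\eta_j$ gives the iteration matrix $T_+$, and the choice $h_j=\eta_je^{i\pi/q_j}$ gives $T_-$. By (3.9), one of these has spectral radius $\theta(\Delta)$. The last assertion follows from (3.8). □

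Thus enlarging the class of inner splittings from $\|H_j\|_{M_j}\le\eta_j$ to $w_{M_j}(H_j)\le\eta_j$ does not change the worst asymptotic factor.

Taking $q_j=1$ and letting all $\eta_j$ tend to one in (4.1), we see that convergence for all $P$-regular inner splittings forces $N\succeq O$. So neither of the two hypotheses, $N\succeq O$ and (1.4), can be weakened while the other is kept in full generality. The nonconvergent Example 3.4 of [9] has $M=3I$, $H_j=-1/2$, $q_j=1$ and $\lambda_{\max}(A)=4$. It lies exactly on the boundary of (4.1).

The comparison result [9, Theorem 4.2] concerns stationary methods with Hermitian inner splittings. For the worst-case factor, neither restriction is needed.

**Corollary 4.2.** *The factor $\theta(\Delta)$ is nonincreasing in each $q_j$. It decreases strictly if all $\eta_j>0$ and all $q_j$ are increased. If $N\succeq O$, then*

$$\theta(\Delta)=1-\lambda_{\min}\big((I-\Delta)M^{-1}A\big)<1.$$

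*Proof.* We have $\pm AT_\pm=\pm K+S^HM\Delta S$. Both matrices increase with $\Delta$ in the order $\preceq$, and they increase strictly if all diagonal entries of $\Delta$ do. The first two assertions follow from (3.9). If $N\succeq O$, then $K\succeq O$ and $-AT_-\preceq AT_+$, so the maximum in (3.6) is attained by its first term. □

## 5. Examples

The computations in this section are exact.

**Example 5.1.** Let $r=1$, $M=I\in\mathbb C^{2\times2}$, $a>0$, and

$$F=\begin{bmatrix}1&a\\0&1\end{bmatrix},\qquad G=H=\begin{bmatrix}0&a\\0&0\end{bmatrix}.$$

Then $\rho(H)=0$, $w_I(H)=a/2$ and $\|H\|_I=a$. The inner splitting is $P$-regular only for $a<1$, whereas (1.4) holds for $a\le2$.

For $a>2$, take $y=(1,1)^T/\sqrt2$ and $A=(1-t)yy^T+tI$, with $0<t<(a-2)/(a+2)$. Then $O\prec A\preceq M$, and $(I-H)A$ has trace $1+t-a(1-t)/2<0$. It therefore has an eigenvalue with negative real part, and the method with one inner iteration diverges.

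The same matrices mark three limits of our results. In each case we take $A=I$ and one inner iteration.

- For $a\le2$ and $\eta=a/2$, we have $\theta=a/2$ and $\|T^{(0)}\|_A=2\theta$. The factor 2 in (3.7) cannot be reduced.
- For $1<a<2$, both $H$ and $H^T$ satisfy (1.4), but $\rho(H^TH)=a^2>1$. Under (1.4) alone, the number of inner iterations may change from step to step, but the inner splitting may not.
- For $a=2$, Algorithm 2 with $P_1=P_2=I$, inner iteration matrices $H$ and $H^T$, and equal weights has iteration matrix $\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Theorem 3.8 therefore needs one strict inequality.

**Example 5.2.** Standard inner solvers need not be $P$-regular. Let one diagonal block be $M_0=\operatorname{tridiag}(-1,2,-1)$, of order $2m$ with $m\ge2$. As inner iteration use the restricted additive Schwarz method [7] on the index sets $\{1,\ldots,m+1\}$ and $\{m,\ldots,2m\}$. Both subproblems are solved exactly. The first supplies components $1,\ldots,m$, and the second supplies the rest. The error propagation matrix $H$ is given by

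$$(He)_i=\frac{i\,e_{m+2}}{m+2},\qquad(He)_{2m+1-i}=\frac{i\,e_{m-1}}{m+2},\qquad1\le i\le m.$$

The subspaces $\{e:\ e_{2m+1-i}=\pm e_i\}$ are $M_0$-orthogonal and invariant. On them $H$ has rank one:

$$He=\pm\frac{e_{m-1}}{m+2}\,y_\pm,\qquad(y_\pm)_i=i,\quad(y_\pm)_{2m+1-i}=\pm i\quad(1\le i\le m).$$

The nonzero eigenvalues are $\pm(m-1)/(m+2)$. Thus $\rho(H)<1$, and $H$ is induced by the splitting with $F=M_0(I-H)^{-1}$.

With $e_0=e_{2m+1}=0$, we have $\|e\|_{M_0}^2=\sum_{i=0}^{2m}|e_{i+1}-e_i|^2$. Hence $\|y_+\|_{M_0}^2=2m$ and $\|y_-\|_{M_0}^2=2m+4m^2$. The minimum of $\|e\|_{M_0}^2$ subject to $e_{m-1}=1$ is attained by a piecewise linear vector. It equals $2/(m-1)$ on the even subspace and $2/(m-1)+4/3$ on the odd one. The norms of the two restrictions of $H$ are therefore

$$\frac{\sqrt{m(m-1)}}{m+2}\quad\text{and}\quad\frac{\sqrt{3m(m-1)}}{m+2}.$$

By the elliptical range theorem [13, Chapter 1], the numerical radius of a rank-one operator is the mean of its norm and its spectral radius. We conclude that

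$$\|H\|_{M_0}=\frac{\sqrt{3m(m-1)}}{m+2},\qquad w_{M_0}(H)=\frac{\sqrt{3m(m-1)}+m-1}{2(m+2)}.$$

The splitting is $P$-regular if and only if $2m^2-7m-4<0$, that is, $m\le3$. It satisfies (1.4) if and only if $2m^2-13m-25\le0$, that is, $m\le8$. So [9, Theorem 3.5] applies to such blocks of order at most 6, while Theorem 3.2 decides every case. Blocks of order at most 16 are safe for all $A\succ O$ with $N\succeq O$ and all numbers of inner iterations, provided the other blocks satisfy (1.4). For every larger block there is such an $A$ for which the method with one inner iteration does not converge.
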